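\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lc}{\mathcal L}

\begin{document}
\title{\sc On Vanishing Exit Thresholds under Negative Interest Rates:\\
Fisher--KPP Fronts in Real Option Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the price is a geometric Brownian motion and the interest rate is negative, it may be optimal never to abandon a project at low prices, although it loses money there. We ask how the exit threshold $\gamma_T$ for a finite horizon $T$ then disappears. We assume that the characteristic roots are distinct and negative, and that the profit function is polynomially bounded, tends at a power rate to a negative constant at the origin, and has finite expected discounted gains. The sign of an explicit index selects one of three behaviours. If it is negative, $\gamma_T$ has a positive limit. If it is positive, $\log\gamma_T$ recedes like a Fisher--KPP front, with Bramson's logarithmic correction and the Ebert--van Saarloos correction of order $T^{-1/2}$. If it is zero and gains decay fast enough at high prices, there is a second, strictly slower front, whose logarithmic correction has the opposite sign. Within each of the last two regimes, the profit function enters the expansion only through its constant term.

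\medskip\noindent
{\bf Keywords and phrases.} Optimal stopping, real options, negative interest rates, free-boundary problems, Fisher--KPP fronts.

\noindent
{\bf AMS Subject Classifications.} Primary 60G40; secondary 35R35, 35B40, 91G50.
\end{abstract}

\section{Introduction}

Perpetual stopping problems are used in Real Option Theory as tractable substitutes for problems with a long, finite horizon. The substitution works well when the finite-horizon boundary settles at the perpetual one, as it does for the American put (Chen, Cheng and Chadam \cite{CCC}). For the general theory, see Peskir and Shiryaev \cite{PS}.

Let the price $X$ solve $dX(t)=\alpha X(t)dt+\sigma X(t)dW(t)$, with $\sigma>0$. Given a running profit $\Pi$ and an interest rate $r$, put
\begin{equation}\label{problem}
V_T(x)=\sup_{\tau\le T}E_x\left[\int_0^\tau e^{-rs}\Pi(X(s))ds\right],\qquad
\gamma_T=\inf\{x>0:V_T(x)>0\},
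\end{equation}
where $\tau$ ranges over stopping times. Thus $\gamma_T$ is the lower exit threshold when $T$ units of time remain.

Guerra, Nunes and Oliveira \cite{GNO} solved the perpetual problem allowing $r<0$, and found that its lower threshold may be zero (see the example in their Section 4, their Tables 6 and 8, and also \cite[Example 1]{GNO2}). The perpetual rule then keeps the project alive however low the price falls. With any finite horizon, on the other hand, a sufficiently low price triggers exit. It is therefore natural to ask: \emph{where is the exit threshold when the perpetual problem says that there is none?}

Our contribution is an answer up to $o(T^{-1/2})$. Suppose that $r<0$, that $\alpha-\sigma^2/2>\sigma\sqrt{2|r|}$, and that $\Pi(x)=-K+O(x^\varepsilon)$ at the origin, with $K>0$. Under the growth and integrability conditions of Section \ref{setup}, $\gamma_T\to0$ if and only if an explicit index $I$ is non-negative. With $k=\sqrt{2|r|}/\sigma$, we prove that
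\begin{equation}\label{main}
\log\gamma_T=-\Big(\alpha-\frac{\sigma^2}2+\sigma^2\kappa\Big)T+\frac{3}{2\kappa}\log T+C_\Pi-\frac{3\sigma}{|r|}\sqrt{\frac{\pi}{2T}}+o\big(T^{-1/2}\big).
\end{equation}
Here $\kappa=k$ if $I>0$. If $I=0$ and $\Pi^+$ decays faster than $x^{-k}$ by a power, then $\kappa=-k$. We do not restrict the number of sign changes of $\Pi$.

The non-constant corrections in \eqref{main} are those of the Fisher--KPP equation. There, the logarithmic term is due to Bramson \cite{Bramson}. The $T^{-1/2}$ term was predicted by Ebert and van Saarloos \cite{EvS} and proved by Nolen, Roquejoffre and Ryzhik \cite{NRR}. Linear equations with a prescribed absorbing boundary were treated by Henderson \cite{Henderson} and by Berestycki, Brunet, Harris and Roberts \cite{BBHR}.

The closest earlier work concerns the free-boundary problem in which a solution of $U_t=\frac12U_{yy}+U$ is capped at level one. Berestycki, Brunet and Derrida \cite{BBD} derived the expansion of its boundary, including the $T^{-1/2}$ term, by a non-rigorous singularity analysis. Global existence was proved in \cite{BBP}, and Berestycki, Penington and Tough \cite{BPT} proved convergence to the travelling wave and Bramson's expansion. When $I=0$, the loss $V_\infty-V_T$ turns out to solve a problem of this kind, with the non-constant cap $V_\infty$. We know of no earlier proof of the $T^{-1/2}$ term for such a free boundary. The case $I>0$ is different: nothing saturates, the solution is unbounded, and the free boundary is at the leading edge of the front. A trichotomy with an intermediate front was found for a saturating Stefan problem with advection by Gu, Lou and Zhou \cite{GLZ}. In finance, negative rates have been studied in connection with double continuation regions \cite{BDS,DPT}; we are not aware of front asymptotics for an exercise boundary in that literature.

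From Hamel, Nolen, Roquejoffre and Ryzhik \cite{HNRR}, and from \cite{NRR,BBHR}, we borrow the idea that a front acts at large scales as an absorbing wall for the heat equation, as well as the use of the Bessel process. Our proof combines this idea with an exact representation of the absorbed mass in terms of the unknown threshold. The representation covers both regimes and lets each estimate of the threshold produce a better one.

Section 2 contains the assumptions. Section 3 describes the optimal strategy and the perpetual value near the origin, and Section 4 proves \eqref{main}. Sections 5 and 6 give a sensitivity analysis and examples. Three technical lemmas are in the appendix.

\section{Problem set up}\label{setup}

As in \cite{GNO}, $d_1$ and $d_2$ are the roots of $P(d)=\frac{\sigma^2}2d^2+(\alpha-\frac{\sigma^2}2)d-r$.

\begin{assumption}\label{A1}
The function $\Pi:]0,\infty[\to\R$ is Borel measurable and positive on a set of positive measure. There are $C,n,K,\varepsilon>0$ such that $|\Pi(x)|\le C(1+x^n)$, and $\Pi(x)=-K+O(x^\varepsilon)$ as $x\downarrow0$.
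\end{assumption}

\begin{assumption}\label{A2}
$r<0$ and $\alpha-\sigma^2/2>\sigma\sqrt{2|r|}$. Equivalently, $d_1<d_2<0$.
\end{assumption}

\begin{assumption}\label{A3}
$\int_1^\infty s^{-d_2-1}\Pi^+(s)ds<\infty$.
\end{assumption}

Given the first two, the last assumption says that $v_p^+(x)=E_x\int_0^\infty e^{-rs}\Pi^+(X(s))ds$ is finite, as required in \cite{GNO}. By monotone convergence, $V_\infty=\lim_{T\to\infty}V_T$ is then the perpetual value function. Note that $k=\sqrt{d_1d_2}$, so that $d_1<-k<d_2$.

\begin{defi}
Fix $x_0>0$ with $\sup_{]0,x_0]}\Pi<0$. The \emph{index} of the problem is
\[
I=\sup_{b\ge x_0}I(b),\qquad I(b)=\int_0^b\Big(1-(s/b)^{d_2-d_1}\Big)s^{-d_2-1}\Pi(s)ds .
\]
\end{defi}

The index is finite. Its sign does not depend on $x_0$, because $I(\cdot)$ is continuous and is negative on $]0,x_0]$.

\begin{remark}\label{onesided}
Suppose that $\Pi$ changes sign only once. Then $I'(b)=(d_2-d_1)b^{d_1-d_2-1}\int_0^bs^{-d_1-1}\Pi(s)ds$ changes sign at most once, from negative to positive. Hence $I$ has the sign of $\int_0^\infty s^{-d_2-1}\Pi(s)ds$. In this case, $I=0$ means that the threshold equation $\int_\gamma^\infty s^{-d_2-1}\Pi(s)ds=0$ of \cite{GNO} has the root $\gamma=0$.
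\end{remark}

In the proofs we use the time $t=\sigma^2T$, and choose the units of price and money so that
\[
\sigma=1,\qquad x_0=1,\qquad K=\rho,\quad\text{where }\rho:=-r=k^2/2.
\]
Then $Y=\log X$ is a Brownian motion with drift $m=\alpha-\frac12$. We write
\[
f(y)=\Pi(e^y),\quad u(t,y)=V_t(e^y),\quad v(y)=V_\infty(e^y),\quad g(t)=\log\gamma_t,\quad
\Lc=\tfrac12\partial_y^2+m\partial_y+\rho .
\]
The positive constants $C$ and $\varepsilon$ may change from line to line. As $t\to\infty$, a quantity is \emph{negligible} if it is $O(t^{-N})$ for every $N$, and $O^*(\cdot)$ means $O(\cdot)$ up to a power of $\log t$. We put $\ell=(\log t)^2$, so that $e^{-\varepsilon\ell}$ is negligible.

\section{The optimal strategy}

\subsection{The variational equation}

This subsection uses only Assumption \ref{A1} and $r<0$. The function $u$ is non-negative, non-decreasing in $t$, and bounded by $Ce^{Ct}(1+e^{ny})$. It is continuous, by continuity of translations in $L^1$. By the general theory \cite[Chapter I]{PS}, the process
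\begin{equation}\label{snell}
\int_0^se^{\rho s'}f(Y(s'))ds'+e^{\rho s}u(t-s,Y(s)),\qquad 0\le s\le t,
\end{equation}
is a supermartingale. It is a martingale until the first $s$ with $u(t-s,Y(s))=0$, and stopping then is optimal.

\begin{lemma}\label{equation}
We have $u\in W^{1,2}_{p,loc}$ for all $p<\infty$. Almost everywhere, $u_t-\Lc u=f\one_{\{u>0\}}$, and $f\le0$ on $\{u=0\}$. If $v$ is locally bounded, then $v\in W^{2,\infty}_{loc}$ and $-\Lc v=f\one_{\{v>0\}}$.
\end{lemma}

\begin{proof}
The properties of \eqref{snell} give $u_t-\Lc u\ge f$ in distributions, with equality on $\{u>0\}$. They also give
\[
u(t,y)\le E_y\Big[\int_0^he^{\rho s}f^+(Y(s))ds+e^{\rho h}u(t-h,Y(h))\Big],\qquad 0<h<t,
\]
whence $u_t-\Lc u\le f^+$. The regularity follows from interior $L^p$ estimates \cite[Chapter VII]{Lieberman}. The derivatives of $u$ then vanish almost everywhere on $\{u=0\}$, which proves the assertions about $u$. If $v$ is locally bounded, the same estimates show that $u(t+\cdot,\cdot)\to v$ locally uniformly. Since $\{u(t,\cdot)>0\}\uparrow\{v>0\}$, we can pass to the limit in the equation.
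\end{proof}

We use the maximum principle in the following form. Let $Z$ be continuous and in $W^{1,2}_{p,loc}$ for all $p<\infty$, on the product of a bounded time interval and a space interval, with $Z^+$ of at most exponential growth. If $Z\le0$ on the parabolic boundary and $Z_t-\Lc Z\le0$ almost everywhere on $\{Z>0\}$, then $Z\le0$. The same holds for the heat operator. In particular,
\begin{equation}\label{verif}
0\le\phi\in W^{2,\infty}_{loc}(\R),\quad \Lc\phi+f\le0\qquad\Longrightarrow\qquad v\le\phi .
\end{equation}

\begin{lemma}\label{nondeg}
There is $a_0>0$ with the following property. If $y_1\le0$, $0\le h\le1$ and $u(t,y_1)\le a_0h^2$, then $u(t,y)=0$ for all $y\le y_1-h$.
\end{lemma}

\begin{proof}
Choose $a_0$ with $a_0(1+2|m|+\rho)\le-f$ on $]-\infty,0]$. Then $\phi(y)=a_0((y-y_1+h)^+)^2$ satisfies $\Lc\phi+f\le0$ for $y<y_1$. Also $u(s,y_1)\le\phi(y_1)$ for $s\le t$. Apply the maximum principle to $u-\phi$.
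\end{proof}

As $u(t,y)\to0$ when $y\to-\infty$, the lemma gives $\gamma_t>0$. Taking $h=0$, we see that, for $y\le0$, $u(t,y)>0$ if and only if $y>g(t)$. So at low prices the optimal strategy is the threshold rule given by the non-increasing function $\gamma_T$.

\subsection{Study of the perpetual problem}

\begin{prop}\label{perpetual}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[1)] If $I<0$, then $v$ vanishes near $-\infty$.
\item[2)] If $I\ge0$, then $v(y)=\frac{2I}{d_2-d_1}e^{d_2y}+1+O(e^{\varepsilon y})$ as $y\to-\infty$.
\item[3)] If $q\in[d_1,d_2]$ and $\int_0^\infty e^{-qy}f^+(y)dy<\infty$, then $v(y)\le Ce^{qy}$.
\end{itemize}
\end{prop}

\begin{proof}
For $-\infty\le a<0$ and $y\ge a$, consider, as in \cite{GNO}, the solution of $\Lc\phi+f=0$ given by
\[
\phi_a(y)=\frac{-2}{d_2-d_1}\int_a^y\big(e^{d_2(y-z)}-e^{d_1(y-z)}\big)f(z)dz .
\]
We have $\phi_{-\infty}(y)=\frac{-2}{d_2-d_1}e^{d_2y}I(e^y)$, and $\phi_{-\infty}(y)=1+O(e^{\varepsilon y})$ at $-\infty$.

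Let $I<0$. Since $|\phi_a(y)-\phi_{-\infty}(y)|\le Ce^{d_2(y-a)}$, we have $\phi_a\ge0$ on $[0,\infty[$ for some finite $a$. On $[a,0]$ the same holds because $f<0$. Extending $\phi_a$ by zero and using \eqref{verif} proves 1).

Let $I\ge0$. The function $\phi=\phi_{-\infty}+\frac{2I}{d_2-d_1}e^{d_2y}$ is non-negative, so $v\le\phi$. Conversely, let $y<0\le b$ and let $\tau_b$ be the hitting time of $b$. Then $E_ye^{\rho\tau_b}=e^{d_2(y-b)}$, and $\phi_{-\infty}$ is bounded on $]-\infty,b]$. It\^o's formula at $\tau_b\wedge t$ and dominated convergence give
$v(y)\ge\phi_{-\infty}(y)-\phi_{-\infty}(b)e^{d_2(y-b)}$.
The supremum over $b$ is $\phi(y)$, which proves 2).

Finally, 3) follows from
\[
v(y)\le v_p^+(e^y)=\frac2{d_2-d_1}\Big(\int_{-\infty}^ye^{d_1(y-z)}f^+(z)dz+\int_y^\infty e^{d_2(y-z)}f^+(z)dz\Big),
\]
since both kernels are at most $e^{q(y-z)}$.
\end{proof}

\section{The exit threshold for long horizons}\label{solution}

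We first isolate the properties on which the proof depends, and state the theorem at the end of the section. Besides Assumption \ref{A1} and $r<0$, we suppose that one of the following holds.
\begin{itemize}
\item[(F)] \emph{Fast regime, $\kappa=k$.} We have $m+k>0$, $\int_0^\infty e^{-qy}f^+(y)dy<\infty$ for some $q<k$, and $v(y)\to\infty$ as $y\to-\infty$. Infinite values of $v$ are allowed.
\item[(S)] \emph{Slow regime, $\kappa=-k$.} We have $m-k>0$, $v(y)\le Ce^{qy}$ for some $q<-k$, and $v(y)=1+O(e^{\varepsilon y})$ as $y\to-\infty$.
\end{itemize}
In both regimes $g(t)\to-\infty$ and $v>0$ on $]-\infty,0]$. We pass to the frame moving at speed $c=m+\kappa>0$:
\[
\eta=y+ct,\qquad \xi(t)=g(t)+ct,\qquad
w(t,\eta)=\begin{cases}e^{-k\eta}\,u(t,y)&\text{in (F)},\\ e^{k\eta}\,\big(v(y)-u(t,y)\big)&\text{in (S)}.\end{cases}
\]
Since $\rho=\kappa^2/2$, Lemma \ref{equation} gives
\begin{equation}\label{heat}
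w_t-\tfrac12w_{\eta\eta}=F:=\begin{cases}e^{-k\eta}f(y)\one_{\{u>0\}}&\text{in (F)},\\ e^{k\eta}f(y)\one_{\{u=0<v\}}\le0&\text{in (S)}.\end{cases}
\end{equation}
Let $p_\theta$ be the centred Gaussian density with variance $\theta$. The next result separates the part of $F$ that is determined by the threshold from an exponentially localized remainder.

\begin{prop}\label{repr}
There are $s_0\ge2$ and a signed measure $\nu=\nu_0-\mu$ on $[0,\infty[\times\R$ such that
\begin{equation}\label{duhamel}
w(t,\eta)=\int_{\{s<t\}}p_{t-s}(\eta-z)\,d\nu(s,z),
\end{equation}
and the following statements hold.
\begin{itemize}
\item[1)] $0\le w\le C\min(1,e^{k\eta})$. For $t\ge s_0$, we have $\kappa\xi(t)\ge-C$ and $\int e^{\eta/\sqrt t}w(t,\eta)d\eta\le C$.
\item[2)] The measure $\mu$ has density $\rho e^{-\kappa z}\one_{\{s\ge s_0,\ \kappa(z-\xi(s))>0\}}\le Ce^{-k|z|}$. Its section at time $s\ge s_0$ has mass $\frac k2e^{-\kappa\xi(s)}$ and barycentre $\xi(s)+1/\kappa$.
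\item[3)] $\int e^{\varepsilon(s+|z|)}d|\nu_0|<\infty$. Moreover, $\int_{\{t/2<s<t\}}p_{t-s}(\eta-z)d|\nu_0|$ is negligible, uniformly for $|\eta|\le t^{3/4}$.
\end{itemize}
\end{prop}

\begin{proof}
Duhamel's formula gives \eqref{duhamel} with $\nu=\delta_0(ds)w(0,z)dz+F\,ds\,dz$. In (F), $\nu^+$ has density at most $e^{-kz}f^+(z-cs)$, which vanishes for $z\le cs$. In (S), $\nu^+=\delta_0(ds)e^{kz}v(z)dz$. In both cases $\int e^{\varepsilon(s+|z|)}d\nu^+<\infty$. Integrating \eqref{duhamel} against an exponential and using Tonelli's theorem, we obtain, for $|\lambda|\le\varepsilon$,
\begin{equation}\label{moment}
\int e^{\lambda\eta-\lambda^2t/2}w(t,\eta)d\eta+\int_{\{s<t\}}e^{\lambda z-\lambda^2s/2}d\nu^-\le C .
\end{equation}
The choice $\lambda=t^{-1/2}$ gives the last bound in 1).

In (F), $w\le C\int_0^t(t-s)^{-1/2}e^{-kcs}ds\le C$. Thus $u\le Ce^{k\eta}$, and Lemma \ref{nondeg} gives $\xi\ge-C$; in particular, $w=0$ for $\eta\le-C$. In (S), $w\le\sup w(0,\cdot)$ and $w\le e^{k\eta}\sup v$. Also, for large $t$, $w(t,\xi(t))=e^{k\xi(t)}v(g(t))\ge\frac12e^{k\xi(t)}$, so $\xi(t)\le C$. This proves 1).

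Define $\mu$ by its density and put $\nu_0=\nu+\mu$. Then 2) is immediate. To prove 3), consider three regions.

On $\{s\ge s_0,\ z\le cs/2\}$ we have $f(z-cs)=-\rho+O(e^{-\varepsilon s})$, so by \eqref{heat} the density of $\nu_0$ is $O(e^{-\varepsilon s-k|z|})$. On $\{z>cs/2\}$ we have $\lambda z-\lambda^2s/2\ge\lambda z/2$ for $0<\lambda\le c/2$. Hence \eqref{moment} gives the required exponential moment for $\nu^-$, and 2) gives it for $\mu$. On $\{s<s_0\}$ we use \eqref{moment} with both signs of $\lambda$. This proves the first assertion of 3). For the second, use the bound on the density in the first region, and $p_{t-s}(\eta-z)\le1/|\eta-z|\le1$ in the second.
\end{proof}

We exploit \eqref{duhamel} by reflection. Put $Q_\theta(R,x)=p_\theta(R-x)-p_\theta(R+x)$. For $R>0$ and any $\zeta$,
\begin{equation}\label{reflect}
w(t,\zeta+R)-w(t,\zeta-R)=\int_{\{s<t\}}Q_{t-s}(R,z-\zeta)\,d\nu .
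\end{equation}
The kernel is odd in $x$. The inequalities $\sinh a\ge a$ and $1-e^{-a}\le a$, for $a\ge0$, give
\begin{equation}\label{kernel}
1-\frac{R^2+x^2}{2\theta}\le\frac{Q_\theta(R,x)}{\sqrt{2/\pi}\,Rx\,\theta^{-3/2}}\le1,
\end{equation}
and the ratio is positive. Lemma \ref{inner} converts an estimate of $w$ at a distant point $R$ into an estimate of $\xi$.

\begin{prop}\label{first}
The measure $\nu$ has total mass zero, $\int(1+|z|)^4d|\nu|<\infty$, and $M=\int z\,d\nu>0$. Define $\xi_0$ by
\begin{equation}\label{xi0}
ke^{-\kappa\xi_0(t)}=At^{-3/2},\qquad A=\sqrt{2/\pi}\,M .
\end{equation}
Then $\xi(t)=\xi_0(t)+O(t^{-1/6})$.
\end{prop}

\begin{proof}
Take $\zeta=-\ell$ and $0<R\le\ell+\ell\sqrt t$ in \eqref{reflect}. The term $w(t,\zeta-R)$ is negligible. The measure $-\mu$ contributes a non-positive amount on $\{z>-\ell\}$ and a negligible amount elsewhere. By \eqref{kernel}, $\nu_0$ contributes at most $CR\ell t^{-3/2}$ plus a negligible term. By Proposition \ref{repr}(1), the mass of $w(t,\cdot)$ outside $[-\ell,\ell\sqrt t]$ is negligible. Therefore
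\[
\nu([0,t[\times\R)=\int w(t,\eta)d\eta=O^*(t^{-1/2}).
\]
It follows that $\mu$ is finite, that $\nu$ has mass zero, and that $\mu([t,\infty[\times\R)=O^*(t^{-1/2})$. Splitting at $|z|=\ell$, we get $\int_{\{t\le s\le2t\}}(1+|z|)^4d\mu=O^*(t^{-1/2})$. Dyadic summation gives
\begin{equation}\label{tails}
\int_{\{s>t\}}(1+|z|)^4d|\nu|=O^*(t^{-1/2}),\qquad \int_{\{s\le t\}}s|z|\,d|\nu|=O^*(t^{1/2}).
\end{equation}
By \eqref{duhamel}, $M=\lim_{t\to\infty}\int\eta\,w(t,\eta)d\eta$. The contribution of $\eta<0$ tends to zero, since $w\le Ce^{k\eta}$ and the mass of $w$ tends to zero. Hence $M>0$ by Lemma \ref{positive}.

Now take $\zeta=0$ and $t^{2/5}\le R\le2t^{2/5}$. For $s\le t/2$, \eqref{kernel} gives
\[
Q_{t-s}(R,z)=\sqrt{2/\pi}\,Rz\,t^{-3/2}\Big(1+O\big((s+R^2+z^2)/t\big)\Big).
\]
For $s>t/2$, only the restriction of $\mu$ to $|z|\le\ell$ contributes non-negligibly. There $|Q_{t-s}(R,z)|\le C\ell R^{-2}$, because $|p_\theta'(x)|\le Cx^{-2}$, so the contribution is $O^*(R^{-2}t^{-1/2})$. Together with \eqref{tails}, this yields
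\[
w(t,R)=ARt^{-3/2}\big(1+O^*(t^{-1/5})\big).
\]
Apply Lemma \ref{inner} with $R=t^{2/5}$, $b=\xi_0(t)$ and $\Delta=t^{-1/6}$.
\end{proof}

Since $\mu$ is determined by $\xi$, this estimate can be fed back into \eqref{reflect}.

\begin{prop}\label{second}
If $\xi(t)=\xi_0(t)+O(t^{-\omega})$ for some $\omega\in\,]0,1/3]$, then
\[
\xi(t)=\xi_0(t)-\frac{3\sqrt{2\pi}}{k^2\sqrt t}+O^*\big(t^{-\omega-1/5}\big).
\]
\end{prop}

\begin{proof}
Use \eqref{reflect} with $\zeta=\zeta(t)=\xi_0(t)+1/\kappa$ and $\frac12t^{1/5}\le R\le2t^{1/5}$. Again $w(t,\zeta-R)$ is negligible. We call an error \emph{relative} after dividing it by $Rt^{-3/2}$. Put
\[
h(\theta)=-2p_\theta'(R)=\sqrt{2/\pi}\,R\,\theta^{-3/2}e^{-R^2/(2\theta)}\quad(\theta>0),\qquad h(\theta)=0\quad(\theta\le0).
\]
Then $\int h=2$ and $h\le CR^{-2}$.

\emph{Step 1: linearization of the kernel.} By Taylor's formula,
\[
|Q_\theta(R,x)-xh(\theta)|\le|x|^3\sup_{|x'|\le|x|}|p_\theta'''(R+x')|,\qquad
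|p_\theta'''(a)|\le C\min\big(a^{-4},|a|\theta^{-5/2}\big).
\]
Replace $Q_{t-s}(R,z-\zeta)$ by $(z-\zeta)h(t-s)$. On $s\le t/2$ the relative error is $O^*(t^{-1})$, by the fourth moment bound. On $s>t/2$ we may again keep only $\mu$ on $|z|\le\ell$, which has mass $O(t^{-3/2})$ per unit time. Since $\int_0^\infty\min(R^{-4},R\theta^{-5/2})d\theta=O(R^{-2})$, the relative error there is $O^*(R^{-3})=O^*(t^{-3/5})$.

As $\nu$ has mass zero, $\int(z-\zeta)d\nu=M$. Also $Mh(t)=ARt^{-3/2}(1+O(t^{-3/5}))$. Writing $D(s)=h(t-s)-h(t)$, we obtain
\begin{equation}\label{split}
w(t,\zeta+R)=ARt^{-3/2}\big(1+O^*(t^{-3/5})\big)+\int_{[0,\infty[\times\R}D(s)(z-\zeta)\,d\nu .
\end{equation}

\emph{Step 2: insertion of the threshold.} We have $|D(s)|\le CRst^{-5/2}$ for $s\le t/2$, and $|D(s)|\le h(t-s)+CRt^{-3/2}$ for all $s$. Hence the relative contribution of $\nu_0$ to the last integral is $O^*(t^{-1})$. By Proposition \ref{repr}(2), $-\mu$ contributes $\int_{s_0}^\infty D(s)N(s)ds$, where
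\[
N(s)=\frac k2e^{-\kappa\xi(s)}\big(\xi_0(t)-\xi(s)\big)
=\frac{3A}{4\kappa}s^{-3/2}\log\frac ts+O\Big(s^{-3/2-\omega}\big(1+|\log(t/s)|\big)\Big).
\]
The remainder in $N$, integrated against $h(t-s)$ over $[t/2,t]$, gives a relative error $O(t^{-\omega}/R)$. Its other relative contributions are $O^*(t^{-\omega-1/2})$. In the main term, replacing the lower limit $s_0$ by $0$ gives a relative error $O^*(t^{-1})$. Lemma \ref{integral} evaluates the resulting integral, and \eqref{split} becomes
\begin{equation}\label{outer}
w(t,\zeta(t)+R)=ARt^{-3/2}\Big(1+\frac{3\sqrt{2\pi}}{\kappa\sqrt t}+O^*\big(t^{-\omega-1/5}\big)\Big).
\end{equation}

\emph{Step 3: return to the boundary.} Let $R_1=t^{1/5}$ and $b=\xi_0(t)-3\sqrt{2\pi}/(k^2\sqrt t)$. Then
\[
ke^{-\kappa b}=At^{-3/2}\Big(1+\frac{3\sqrt{2\pi}}{\kappa\sqrt t}+O(t^{-1})\Big).
\]
For $s\in[t-R_1^2\ell,t]$, we have $s/t=1+O^*(t^{-3/5})$ and $\zeta(s)=b+1/\kappa+O(t^{-1/2})$. Applying \eqref{outer} at time $s$, with $R=R_1-\zeta(s)$, gives
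\[
w(s,R_1)=ke^{-\kappa b}(R_1-b-1/\kappa)\big(1+O^*(t^{-\omega-1/5})\big).
\]
Lemma \ref{inner} completes the proof.
\end{proof}

We return to the original units.

\begin{teo}\label{teo}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $k=\sqrt{2|r|}/\sigma$.
\begin{itemize}
\item[1)] If $I<0$, then $\gamma_T$ decreases to $\inf\{x:V_\infty(x)>0\}>0$.
\item[2)] If $I>0$, then \eqref{main} holds with $\kappa=k$, for some constant $C_\Pi$.
\item[3)] If $I=0$, then $\gamma_T\to0$. If, in addition, $\int_1^\infty s^{-q-1}\Pi^+(s)ds<\infty$ for some $q<-k$, then \eqref{main} holds with $\kappa=-k$, for some constant $C_\Pi$.
\end{itemize}
In case 2), and in case 3) under the additional condition, we also have, locally uniformly in $z\ge1$,
\begin{equation}\label{profile}
\lim_{T\to\infty}V_T(\gamma_Tz)=\frac K{|r|}\big(1-z^\kappa+\kappa z^\kappa\log z\big).
\end{equation}
\end{teo}

\begin{proof}
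Since $V_T\uparrow V_\infty$, Proposition \ref{perpetual} gives 1) and the first claim in 3). It also shows that (F) holds in case 2), with $q=d_2$, and that (S) holds in case 3), where we may increase $q$ so that $q>d_1$.

Propositions \ref{first} and \ref{second}, with $\omega=1/6$, give $\xi=\xi_0+O(t^{-1/3})$. A second application of Proposition \ref{second}, with $\omega=1/3$, gives
\[
g(t)=-ct+\frac3{2\kappa}\log t+\frac1\kappa\log\frac kA-\frac{3\sqrt{2\pi}}{k^2\sqrt t}+O^*(t^{-8/15}).
\]
With $t=\sigma^2T$, this is \eqref{main}. The limit \eqref{profile} is the last assertion of Lemma \ref{inner}.
\end{proof}

We do not compute $C_\Pi$, nor do we determine the rate when $I=0$ and $\Pi^+$ has a heavier tail.

Complex roots are excluded in \cite{GNO}, because they make $v_p^+$ infinite. Problem \eqref{problem} still makes sense for them, and there is no slow front.

\begin{corollary}
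Let Assumption \ref{A1} hold, with $r<0$ and $|\alpha-\sigma^2/2|<\sigma\sqrt{2|r|}$. Suppose that $\int_1^\infty s^{-q-1}\Pi^+(s)ds<\infty$ for some $q<k$. Then either $\gamma_T$ has a positive limit, or \eqref{main} and \eqref{profile} hold with $\kappa=k$.
\end{corollary}

\begin{proof}
Suppose that $g(t)\to-\infty$. Take any $t_1$ so large that $g(t_1)<0$ and the top Dirichlet eigenvalue of $\Lc$ on $]g(t_1),0[$, namely $\frac12(k^2-m^2-\pi^2/g(t_1)^2)$, is positive. Choose $h>0$ with $g(t_1+h)<g(t_1)$. The function $Z(t,y)=u(t+h,y)-u(t,y)$ is non-negative and solves $Z_t=\Lc Z$ on this interval for $t>t_1$. It is not identically zero at $t_1$. It dominates the Dirichlet solution with the same initial data, so it tends to infinity at every interior point. As $v\ge Z$ and $t_1$ is arbitrarily large, $v=\infty$ on $]-\infty,0[$. Thus (F) holds, and the proof of Theorem \ref{teo} applies.
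\end{proof}

\begin{remark}
The same fronts occur for $r\ge0$ if the loss vanishes fast enough at the origin. Let $d_1<d_2$ be real, let Assumption \ref{A3} hold, and suppose that $x^{-a}\Pi(x)$ satisfies Assumption \ref{A1} for some $a>d_2$. By Girsanov's theorem, $x^{-a}V_T(x)$ is the value for the profit $x^{-a}\Pi(x)$, the drift $\alpha+a\sigma^2$ and the rate $-P(a)$. The new roots are $d_1-a<d_2-a<0$, while $\gamma_T$ and $I$ are unchanged. Theorem \ref{teo} therefore applies with the new parameters.
\end{remark}

\section{Sensitivity analysis}

The two rates of decay of $\gamma_T$ are
\[
c_\pm=\alpha-\frac{\sigma^2}2\pm\sigma\sqrt{2|r|}=\frac{\sigma^2}2\Big(\sqrt{|d_1|}\pm\sqrt{|d_2|}\Big)^2 .
\]
Of two problems that both fall under Theorem \ref{teo}(2), the one with the larger $c_+$ has the lower threshold for all large $T$, whatever the two profit functions are. In this sense, and as long as we remain in that case:
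\begin{itemize}
\item A larger drift postpones exit. This is opposite to the effect on a positive perpetual threshold for $r<0$ and $\alpha>\sigma^2/2$, found in \cite[Table 1]{GNO} for profits with one sign change.
\item A more negative interest rate postpones exit.
\item A larger volatility postpones exit in the range $\sigma^2<2|r|$, and brings it forward in the range $\sigma^2>2|r|$.
\end{itemize}

\section{Examples}

\subsection{One sign change}

Section 4 of \cite{GNO} considers $\alpha=0.3$, $\sigma^2=0.1$ and $r=-0.1$, with $\Pi(x)=x^2-1$ for $x\le3$ and $\Pi(x)=72/x^2$ for $x>3$. Here $k=\sqrt2$ and $a:=-d_2=(5-\sqrt{17})/2$. We have
\[
\int_0^\infty s^{a-1}\Pi(s)ds=3^a\Big(\frac9{2+a}-\frac1a+\frac8{2-a}\Big)>0 .
\]
By Remark \ref{onesided}, $I>0$. So the perpetual rule of never exiting is the limit of threshold rules with $\gamma_T\sim C\,T^{3/(2\sqrt2)}e^{-(1/4+\sqrt2/10)T}$.

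\subsection{Two sign changes}

Following \cite[Example 1]{GNO2}, let $\sigma=1$, $\alpha=2$ and $r=-1$, so that $d_1=-2$ and $d_2=-1$. Let $\Pi=2\cdot\one_{[1,L]}-1$, with $L>1$. Then
\[
I(b)=-\frac b2+\frac{((b-1)^+)^2}b\quad(b\le L),\qquad I(b)=2(L-1)-\frac b2-\frac{L^2-1}b\quad(b\ge L).
\]
Maximizing over $b$ shows that $I$ has the sign of $L-3$. Hence $\gamma_T$ has a positive limit for $L<3$, whereas
\[
\gamma_T\sim C\,T^{-3/(2\sqrt2)}e^{-(3/2-\sqrt2)T}\quad(L=3),\qquad
\gamma_T\sim C_L\,T^{3/(2\sqrt2)}e^{-(3/2+\sqrt2)T}\quad(L>3).
\]
An arbitrarily small enlargement of the profitable interval $[1,3]$ multiplies the rate of decay by $17+12\sqrt2\approx34$, although the perpetual lower threshold is zero in both cases.

\appendix
\section{Auxiliary results to Section \ref{solution}}

We use the normalized units and assume (F) or (S). The lemmas below rely on Proposition \ref{repr}, but on no later result. Let $U(z)=1+(\kappa z-1)e^{\kappa z}$ for $z\ge0$, and $U(z)=0$ for $z<0$.

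\begin{lemma}\label{inner}
Let $R=t^{1/5}$ or $R=t^{2/5}$. Let $b=b(t)=O(\log t)$ and $1/t\le\Delta=\Delta(t)\to0$. Suppose that, uniformly for $s\in[t-R^2\ell,t]$,
\[
w(s,R)=ke^{-\kappa b}(R-b-1/\kappa)\big(1+O(\Delta)\big).
\]
Then $\xi(t)=b+O(\Delta)$, and $u(t,g(t)+z)\to U(z)$ locally uniformly in $z$.
\end{lemma}

\begin{proof}
Work on the box $[t_1,t]\times[-R,R]$, where $t_1=t-R^2\ell$. Put $\tilde u(s,\eta)=e^{-\kappa\eta}u(s,\eta-cs)$ and $\Psi_b(\eta)=e^{-\kappa\eta}U(\eta-b)$. For $\eta>b$,
\begin{equation}\label{psi}
\Psi_b(\eta)=e^{-\kappa\eta}+\kappa e^{-\kappa b}(\eta-b-1/\kappa)>0,\qquad \partial_b\Psi_b(\eta)=-k^2e^{-\kappa b}(\eta-b).
\end{equation}
With $H=\partial_s-\frac12\partial_\eta^2$, we have
\[
H\tilde u=e^{-\kappa\eta}f\,\one_{\{\tilde u>0\}},\qquad H\Psi_b=-\rho e^{-\kappa\eta}\one_{\{\Psi_b>0\}} .
\]
On the box, $\eta-cs\le-ct/2$. Hence $e^{kR}|f+\rho|$ is negligible, and so is $e^{kR}|v-1|$ in (S). Therefore, for every $b'$, each of the functions $Z=\pm(\tilde u-\Psi_{b'})$ satisfies $HZ\le\delta_t$ on $\{Z>0\}$, with $\delta_t>0$ negligible.

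Let $W_b=\Psi_b$ in (F), and $W_b=e^{k\eta}-\Psi_b$ in (S). Up to negligible terms,
\[
\tilde u-\Psi_b=\operatorname{sgn}(\kappa)(w-W_b),\qquad W_b(R)=ke^{-\kappa b}(R-b-1/\kappa).
\]
The hypothesis thus reads $\tilde u(s,R)-\Psi_b(R)=O(\Delta Re^{-\kappa b})$. Put $b_1=b-C_1\Delta$ and $b_2=b+C_1\Delta$. By \eqref{psi}, if the constant $C_1$ is large enough, then $\Psi_{b_2}\le\tilde u\le\Psi_{b_1}$ on the side $\eta=R$.

On the side $\eta=-R$, both $\Psi_{b_i}$ vanish, while $\tilde u$ is zero in (F) and at most $Ce^{-kR}$ in (S). At time $t_1$ we have $|\tilde u-\Psi_{b_i}|\le t^C$, because $w$ is bounded and $W_{b_i}$ is polynomially bounded in $t$ on $[-R,R]$.

Enlarging $\delta_t$ if necessary, the maximum principle bounds both $\tilde u-\Psi_{b_1}$ and $\Psi_{b_2}-\tilde u$ from above by
\[
\delta_t(1+s-t_1)+2t^C\cos\Big(\frac{\pi\eta}{3R}\Big)\exp\Big(-\frac{\pi^2(s-t_1)}{18R^2}\Big).
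\]
This is negligible at $s=t$. Thus, up to negligible terms,
\begin{equation}\label{sandwich}
\Psi_{b_2}\le\tilde u(t,\cdot)\le\Psi_{b_1}\quad\text{on }[-R,R].
\end{equation}
In particular, $u(t,b_1-ct)$ is negligible, and Lemma \ref{nondeg} gives $\xi(t)\ge b_1-1/t$. Since $\Psi_{b_2}(b_2+1/t)\ge t^{-C}$, we also have $\xi(t)\le b_2+1/t$. Multiplying \eqref{sandwich} by $e^{\kappa\eta}$ at $\eta=\xi(t)+z$ gives the last assertion.
\end{proof}

\begin{lemma}\label{positive}
$\liminf_{t\to\infty}\int_0^\infty\eta\,w(t,\eta)d\eta>0$.
\end{lemma}

\begin{proof}
For a three-dimensional Brownian motion $B$, almost surely $|B(s)|/s^{1/4}\to\infty$ (the Dvoretzky--Erd\H{o}s test) and $|B(s)|/s\to0$. Hence there is $R_0>2$ such that a three-dimensional Bessel process started anywhere in $[1,2]$ stays strictly between $a(s)=(s^{1/4}-R_0)^+$ and $R_0+cs$ for all $s\ge0$, with probability at least $1/2$. Let
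\[
\Lambda=\int_0^\infty\!\!\int_{a(s)}^\infty ze^{-kz}dz\,ds<\infty .
\]
Consider $t_1\ge s_0$ and $\eta_0\ge0$ with $y_0:=\eta_0-ct_1\le-R_0$, and put
\[
\Omega=\{(t,\eta):t\ge t_1,\ a(t-t_1)<\eta-\eta_0<R_0+c(t-t_1)\}.
\]
On $\Omega$ we have $\eta-ct<0$. In (F), it follows that $F\ge-K_1e^{-k\eta}$ on $\Omega$, with $K_1=\sup_{y\le0}|f(y)|$. In (S), we take $\eta_0>\sup_{t\ge s_0}\xi(t)$. Then $F=0$ on $\Omega$, and we put $K_1=0$.

Let $p^\Omega(s,z;t,\eta)$ be the transition density of Brownian motion killed on leaving $\Omega$. Apply It\^o's formula to $w$ along a Brownian path run backwards from $(t,\eta)$, until it leaves $\Omega$ or reaches time $t_1$. Since $w\ge0$ and Brownian bridges are reversible,
\[
w(t,\eta)\ge\int p^\Omega(t_1,z;t,\eta)w(t_1,z)dz-K_1\int_{t_1}^t\!\!\int p^\Omega(s,z;t,\eta)e^{-kz}dz\,ds .
\]
For $(s,z)\in\Omega$, the integral $\int(\eta-\eta_0)p^\Omega(s,z;t,\eta)d\eta$ equals $z-\eta_0$ times the probability that the corresponding Bessel process, shifted by $\eta_0$, stays in $\Omega$ until time $t$. Consequently, for all $t>t_1$,
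\begin{equation}\label{lower}
\int_0^\infty\eta\,w(t,\eta)d\eta\ge\frac12\int_{\eta_0+1}^{\eta_0+2}w(t_1,z)dz-K_1\Lambda e^{-k\eta_0}.
\end{equation}
It remains to make the right-hand side positive.

In (F), it is at least $e^{-k\eta_0}\big(\frac12e^{-2k}\int_{y_0+1}^{y_0+2}u(t_1,y)dy-K_1\Lambda\big)$. Since $v(y)\to\infty$ at $-\infty$ and $u\uparrow v$, this is positive if we first take $y_0$ sufficiently negative and then $t_1$ sufficiently large.

In (S), fix $\eta_0$ as above and take $t_1$ large. It suffices to show that $v(y)>u(t,y)$ for all $y<0$ and all $t$. Otherwise, for some $y<0$ there is a first time $t>0$ at which $u(t,y)=v(y)>0$. Near $(t,y)$, the function $Z=v-u$ is a non-negative solution of $Z_t=\Lc Z$. It vanishes at $(t,y)$ but not at $(t',y)$ for $t'<t$, contradicting the strong maximum principle.
\end{proof}

\begin{lemma}\label{integral}
Let $\frac12t^{1/5}\le R\le2t^{1/5}$, and let $h$ be as in the proof of Proposition \ref{second}. Then
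\[
\int_0^\infty\big(h(t-s)-h(t)\big)s^{-3/2}\log\frac ts\,ds=4\sqrt{2\pi}\,Rt^{-2}+O(R^2t^{-5/2}).
\]
\end{lemma}

\begin{proof}
Let $\bar h(\theta)=\sqrt{2/\pi}\,R\theta^{-3/2}\one_{\{\theta>0\}}$ and $j=h-\bar h$. Then $|j(\theta)|\le CR\theta^{-3/2}\min(1,R^2/\theta)$ for $\theta>0$, and $|j'|\le CR^3t^{-7/2}$ on $[t/2,t]$. On $t/2<s<t$ we have $\log(t/s)\le2(t-s)/t$, so the term $j(t-s)$ contributes $O(R^2t^{-5/2})$. The term $j(t-s)-j(t)$ on $s\le t/2$ and the term $j(t)$ on $s>t/2$ contribute $O(R^3t^{-3})$, which is smaller.

With $\bar h$ in place of $h$, the substitution $s=tx$ gives $\sqrt{2/\pi}\,Rt^{-2}$ times
\[
\int_0^1\big((1-x)^{-3/2}-1\big)x^{-3/2}\log\frac1x\,dx+\int_1^\infty x^{-3/2}\log x\,dx .
\]
The second integral is $4$. In the first, the factor multiplying the logarithm is the derivative of $G(x)=2(2x-1)/\sqrt{x(1-x)}+2/\sqrt x$. Integration by parts turns that integral into
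\[
\int_0^1\frac{G(x)}x\,dx=\int_0^1\frac{4\,dx}{\sqrt{x(1-x)}}-2\int_0^1x^{-3/2}\big((1-x)^{-1/2}-1\big)dx=4\pi-4 .
\]
The sum is $4\pi$, as required.
\end{proof}

\end{document}
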